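\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode,url}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\bds{\boldsymbol}
\def\E{\mathbb{E}}
\def\xh{\widehat{\mathbf{x}}}
\newcommand{\MS}{\textbf{\texttt{MS-SVRG}}}
\newcommand{\GT}{\textbf{\texttt{GT-SAGA}}}
\renewcommand{\baselinestretch}{1.3}

\begin{document}
\title{Variance-Reduced Decentralized Optimization with Large Shuffled Datasets: A Network-Independent, Near-Optimal Computation--Communication Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing an average of $nm$ smooth and strongly-convex functions with condition number $Q$. The functions are split uniformly at random, $m$ per node, over a connected undirected network with $n$ nodes and diameter $D$. In one round, each node computes at most $K$ component gradients and contacts its neighbors once. We give a method, \MS, that for $m\geq KD$ reaches accuracy $\epsilon$ with high probability in
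$\widetilde{\mc{O}}\big(\big((m+\sqrt{mQ/n})/K+\sqrt{Q/K}\big)\log\frac1\epsilon\big)$
rounds. This bound does not involve the topology. The nodes know the graph and share a random seed, and no data is moved. We also prove that, in high dimension, no randomized first-order algorithm improves the bound by more than logarithmic factors, even with unlimited all-to-all messages. In particular, with one gradient per round and at least $D$ shuffled samples per node, every connected network is as fast as the complete graph, up to logarithmic factors and for every $Q$.
\end{abstract}

\section{Introduction}\label{intro}
Let $n\geq2$ nodes be joined by a communication graph $\mc{G}$, and let node $i$ hold $m$ functions $f_{i,1},\dots,f_{i,m}$ from $\mbb{R}^p$ to $\mbb{R}$, one for each of its data samples. The nodes cooperate to solve
\begin{align*}
\mbox{P1}:\quad\min_{\mb{x}\in\mbb{R}^p}f(\mb{x})\triangleq\frac1n\sum_{i=1}^nf_i(\mb{x}),\qquad f_i(\mb{x})\triangleq\frac1m\sum_{j=1}^mf_{i,j}(\mb{x}).
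\end{align*}
Time is measured in \emph{rounds}. In a round, every node computes at most $K$ gradients of its own components, one after another, and then sends at most two vectors of $\mbb{R}^p$ to each neighbor. We write $N\triangleq nm$, denote by $Q$ the condition number of the components, and denote by $D$ the diameter of $\mc{G}$.

A central question about P1 is when a sparse network can keep pace with a centralized system that has the same processors. Xin, Khan and Kar~\cite{GTSAGA,GTVR} addressed it for $K=1$ with \GT, which combines gradient tracking with SAGA~\cite{SAGA}. Their method takes $\mc{O}(\max\{m,Q^2/(1-\sigma)^2\}\log\frac1\epsilon)$ rounds, where $\sigma$ is the second largest singular value of the weight matrix. The network therefore drops out of the rate once $m\geq Q^2/(1-\sigma)^2$. Accelerated methods~\cite{ADFS,LLF} later reduced the network term to $\sqrt{Q/(1-\sigma)}$ on undirected graphs, and aggregation over a spanning tree gives $D\sqrt{Q}$. When the data is placed adversarially, such a product of a network factor and $\sqrt{Q}$ is unavoidable on a path~\cite{Scaman}.

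In many applications, however, the data is shuffled before it is distributed, or all nodes sample from one population. Lee, Lin, Ma and Yang~\cite{DSVRG} showed that about $1+\sqrt{Q/m}$ global aggregations then suffice, provided the machines store enough additional random samples. Shamir~\cite{Shamir} dispensed with additional samples for non-accelerated least squares. These methods run their inner loop on one machine at a time, so they save communication by giving up parallel computation. Decentralized methods based on similarity~\cite{Tian} and recent accelerated stochastic methods~\cite{KAK,SY} have guarantees that depend on the spectral gap. Identically distributed data is also known to weaken the role of the topology in gradient and stochastic gradient methods~\cite{RR,VHJ,TR}. The trade-off between local steps and rounds is known for stochastic oracles with bounded variance and global averaging~\cite{WBSS}. To our knowledge, it has not been determined for P1 with shuffled data, even on the complete graph.

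In this paper, we determine this trade-off up to logarithmic factors for $m\geq KD$, and find that it is the same on all connected graphs. We work under the following assumptions, in which $F_1,\dots,F_N$ is an arbitrary fixed list of functions, called the dataset.
\begin{assump}\label{a1}
Every $F_s$ is $\mu$-strongly-convex and has an $L$-Lipschitz gradient, with $\mu>0$ and $Q\triangleq L/\mu$.
\end{assump}
\begin{assump}\label{a2}
The graph $\mc{G}$ is undirected and connected. The nodes know $\mc{G}$, $m$, $\mu$ and $L$, and share a random seed.
\end{assump}
\begin{assump}\label{a3}
The data is shuffled once: $f_{i,j}=F_{\pi(i,j)}$, where $\pi$ is a uniformly random bijection from the positions $(i,j)$ to $\{1,\dots,N\}$.
\end{assump}
The function $f$ and its minimizer $\mb{x}^*$ do not depend on $\pi$. If the $f_{i,j}$ are independent draws from any distribution, Assumption~\ref{a3} holds conditionally on their unordered collection. We call $\mb{x}$ \emph{$\epsilon$-accurate} if $\|\mb{x}-\mb{x}^*\|^2\leq\epsilon\|\mb{u}^0-\mb{x}^*\|^2$, where $\mb{u}^0$ is the starting point. Define
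\begin{align}\label{Rstar}
R_\star\triangleq\frac{m+\sqrt{mQ/n}}{K}+\sqrt{\frac{Q}{K}}.
\end{align}
We propose a multiscale version of SVRG~\cite{SVRG}, called \MS. If $m\geq KD$, it gives every node an $\epsilon$-accurate point with probability at least $1-\delta$ in
$$\widetilde{\mc{O}}\left(R_\star\log\frac1\epsilon\right)$$
rounds (Theorem~\ref{upper}). Here $\widetilde{\mc{O}}$ hides a power of $\log(NpQ\delta^{-1}\log\epsilon^{-1})$. Conversely, if $K\leq m$ and $p\geq Q^2\log(4NQ)$, every randomized first-order algorithm needs $\Omega(D+R_\star/\log(4NQ))$ rounds to reach a constant accuracy (Theorem~\ref{lower}). The lower bound holds on every graph, including the complete one, and makes no linear-span assumption.

Up to logarithmic factors, and in high dimension where necessity is concerned, these results have three consequences.
\begin{itemize}
\item \emph{Trade-off.} For $K\leq m/D$, a budget of $R$ rounds and $G=KR$ gradients per node suffices exactly when $G\gtrsim m+\sqrt{mQ/n}$ and $GR\gtrsim Q$.
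\item \emph{Network independence.} For $K=1$, the topology stops mattering at $m\geq D$, whatever the condition number. No smaller threshold works for all $Q$, since $D/2$ rounds are always needed.
\item \emph{Linear speedup.} If $m\geq Kn$, then on every connected graph each node computes about $(N+\sqrt{NQ})/n$ gradients. This is a $1/n$ share of the optimal single-machine cost~\cite{Katyusha,WS}.
\end{itemize}
Table~\ref{tab} compares the rates for $K=1$. On a ring with $m=n$ and $Q=N$, the best of the earlier entries is $n^{3/2}$, while \MS\ takes about $n$ rounds.

\begin{table}[h]
\caption{Rounds needed with one component gradient per node per round, omitting logarithmic factors}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Data placement} & \textbf{Rounds}\\ \hline
\GT~\cite{GTSAGA} & arbitrary & $m+Q^2/(1-\sigma)^2$\\ \hline
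Accelerated variance-reduced EXTRA~\cite{LLF} & arbitrary & $m+\sqrt{mQ}+\sqrt{Q/(1-\sigma)}$\\ \hline
Minibatch Katyusha~\cite{Katyusha}, run over a tree & arbitrary & $m+\sqrt{mQ/n}+D\sqrt{Q}$\\ \hline
Accelerated DSVRG~\cite{DSVRG}, run over a tree & random, with extra samples & $(m+D)(1+\sqrt{Q/m})$\\ \hline
\MS\ \textbf{(this work)}, for $m\geq D$ & random & $m+\sqrt{mQ/n}+\sqrt{Q}$\\ \hline
\textbf{Lower bound (this work)}, for large $p$ & random & $m+\sqrt{mQ/n}+\sqrt{Q}+D$\\ \hline
\end{tabular}
\end{table}

The reason behind the upper bound is geometric. In a connected graph, at least $v$ nodes lie within distance $v$ of any node, for every $v\leq n$. For $K=1$, a batch of $\beta\leq n^2$ gradients can therefore be gathered in $\mc{O}(\sqrt\beta)$ rounds. For a problem with condition number $h$, minibatch acceleration uses $\sqrt{h}$ batches of size $\sqrt{h}$, which costs $h^{3/4}$ rounds. We construct an accelerated method that needs a batch of size $4^r$ only once every $2^r$ steps. Each scale $r$ then costs a constant number of rounds per step.

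Several ingredients come from earlier work. Nested reference points were used for nonconvex problems by Zhou, Xu and Gu~\cite{SNVRG}. Pulling the iterate towards a snapshot is the idea of Katyusha~\cite{Katyusha}, and gathering a batch from the nodes nearest to a leader appears in~\cite{TR}. Our outer loop is an accelerated proximal point method~\cite{Catalyst}, perturbed by noise so that samples can be reused, as proposed by Jin, Karmarkar, Sidford and Wang~\cite{Reuse}. Independent samples were generated from a permutation in~\cite{DSVRG}, where repeated samples are copied between machines. We add two ideas. The first is to pull both sequences of the accelerated method towards their past averages at all dyadic time scales, which absorbs the error of holding a batch for many steps. The second is an ordering of the draws that makes copying unnecessary.

Unlike \GT, our method uses a leader and a spanning tree rather than gossip. We do not determine the complexity for $m<KD$. Directed graphs and arbitrary placements are covered only when the nodes store additional random samples (Theorem~\ref{directed}).

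The remaining sections are arranged as follows. Section~\ref{alg} presents \MS, Section~\ref{analysis} proves the upper bounds, and Section~\ref{lb} proves the lower bound.

\section{\MS: Algorithm Description}\label{alg}
Number the nodes in breadth-first order from node $1$, which acts as the leader and stores all iterates. For every $v\leq n$, the nodes $1,\dots,v$ form a subtree of depth less than $v$. Define the convex and $L$-smooth functions
$$\phi_s(\mb{x})\triangleq F_s(\mb{x})-\frac\mu2\|\mb{x}\|^2,\qquad \phi\triangleq\frac1N\sum_{s=1}^N\phi_s,$$
and let $\phi_S$ be the average of $\phi_s$ over a list $S$ of indices.

Fix $\epsilon,\delta\in(0,\frac14]$ and set $\Lambda\triangleq\lceil C_0\log(NpQ\delta^{-1}\log\epsilon^{-1})\rceil$, where $C_0$ is a large universal constant. We describe the method for $m\geq\Lambda^2$. For smaller $m$, the leader simply runs Nesterov's method with exact gradients of $f$. Let $\ell\geq0$ be the largest integer with
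$$2^\ell\leq\max\left\{1,\ \min\left\{n,\frac{m}{K\Lambda^2}\right\}\right\}.$$
Then $\ell+2\leq\Lambda$ when $C_0$ is large. The other parameters are
\begin{gather*}
\tau\triangleq\left\lfloor\frac{m}{\Lambda^22^\ell}\right\rfloor\geq1,\qquad T\triangleq\tau2^\ell,\qquad H\triangleq\frac{T}{2(\ell+2)},\qquad c_r\triangleq\frac{H}{\tau2^r},\qquad C\triangleq\sum_{r=0}^\ell c_r,\\
h\triangleq\frac{\tau4^\ell}{24(\ell+2)^2},\qquad\lambda\triangleq\frac Lh,\qquad\nu\triangleq\mu+\lambda,\qquad\kappa\triangleq\frac\nu\mu,\qquad\alpha\triangleq\frac1{\sqrt\kappa}.
\end{gather*}

The inner routine, Algorithm~\ref{epoch}, makes progress towards the proximal point
$$P(\mb{v})\triangleq\arg\min_{\mb{x}}\left\{f(\mb{x})+\frac\lambda2\|\mb{x}-\mb{v}\|^2\right\}.$$
One call is an \emph{epoch} of $T$ steps. For each level $r\in\{0,\dots,\ell\}$, the steps are divided into consecutive \emph{blocks} of length $\tau2^r$. Blocks of different levels are nested, and level $\ell$ has a single block. The outer loop, Algorithm~\ref{outer}, runs $\Lambda$ epochs per iteration.

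\begin{algorithm}[H]
\caption{$\textsc{Epoch}(\mb{v},\mb{x}^0,\mb{z}^0)$}\label{epoch}
\begin{algorithmic}[1]
\State Compute $\nabla\phi(\mb{x}^0)$ \Comment{One pass at every node}
\For{$t=1,\dots,T$}
\For{each $r=\ell,\dots,0$ such that a block of level $r$ starts at step $t$}
\State $(\mb{a}_r,\mb{b}_r)=$ average of the iterates $(\mb{x},\mb{z})$ over the previous block of level $r$, or $(\mb{x}^0,\mb{z}^0)$ if $t=1$
\State If $r<\ell$, take a new batch $S$ of $\tau4^r$ draws and set $\mb{d}_r=\nabla\phi_S(\mb{a}_r)-\nabla\phi_S(\mb{a}_{r+1})$
\EndFor
\State $\mb{y}^t=\big(\mb{z}^{t-1}+\sum_{r=0}^\ell c_r\mb{a}_r\big)/(1+C)$
\State Take a new single draw $s$ and set $\mb{g}^t=\nabla\phi_s(\mb{y}^t)-\nabla\phi_s(\mb{a}_0)+\sum_{r<\ell}\mb{d}_r+\nabla\phi(\mb{x}^0)$
\State $\mb{z}^t=\big(H\mb{z}^{t-1}+\sum_{r=0}^\ell c_r\mb{b}_r+(\lambda\mb{v}-\mb{g}^t)/\nu\big)/(1+H+C)$
\State $\mb{x}^t=\big(\mb{z}^{t}+\sum_{r=0}^\ell c_r\mb{a}_r\big)/(1+C)$
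\EndFor
\State \Return $\frac1T\sum_{t=1}^T(\mb{x}^t,\mb{z}^t)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\MS}\label{outer}
\begin{algorithmic}[1]
\Require Starting point $\mb{u}^0=\mb{w}^0$ and $J=\lceil2\sqrt\kappa\log\frac{6\kappa}{\epsilon\delta}\rceil$.
\State Fix the draws of $\Lambda$ epochs by the schedule described below
\For{$k=0,\dots,J-1$}
\State $\mb{v}^k=(\mb{u}^k+\alpha\mb{w}^k)/(1+\alpha)$ and $(\mb{x},\mb{z})=(\mb{v}^k,\mb{v}^k)$
\State Repeat $\Lambda$ times: $(\mb{x},\mb{z})\leftarrow\textsc{Epoch}(\mb{v}^k,\mb{x},\mb{z})$ \Comment{Same draws for every $k$}
\State $\mb{u}^{k+1}=\mb{z}+\frac{\|\nabla f(\mb{v}^k)\|}{2\kappa L\sqrt p}\,\bds\zeta^k$, with a fresh $\bds\zeta^k\sim\mc{N}(\mb{0},I_p)$
\State $\mb{w}^{k+1}=\mb{u}^k+(\mb{u}^{k+1}-\mb{u}^k)/\alpha$
\EndFor
\State Broadcast $\mb{u}^J$
\end{algorithmic}
\end{algorithm}

It remains to say which component serves each draw. This \emph{schedule} is built from the shared seed, without looking at the data, in three steps.
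\begin{enumerate}
\item Reserve a separate position $(i,j)$ for every draw of the $\Lambda$ epochs. Single draws are reserved at node $1$. A batch of level $r$ is reserved at the nodes $1,\dots,2^r$, with $\tau2^r$ positions at each. A node receives at most $\Lambda(\ell+1)T\leq m$ reservations, so this is possible.
\item List the draws of all $\Lambda$ epochs together: first the single draws, then the draws of level $0$, then those of level $1$, and so on. Give each draw an independent uniform \emph{label} in $\{1,\dots,N\}$.
\item Serve each draw by the component at the position reserved for the first draw in the list that has the same label.
\end{enumerate}
The list is ordered by level rather than by time of use. Hence every batch of level $r$ is served by the nodes $1,\dots,2^r$, and every single draw is served by the leader.

\section{\MS: Convergence Analysis}\label{analysis}
\subsection{Preliminaries}
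Unless stated otherwise, Assumptions~\ref{a1}--\ref{a3} hold and $m\geq\max\{KD,\Lambda^2\}$. We write $\mb{a}_r^t,\mb{b}_r^t,\mb{d}_r^t$ for the values used at step $t$ of an epoch. In particular, $\mb{a}_\ell^t=\mb{x}^0$. The parameters satisfy
\begin{align}\label{key}
Hc_0=\tau4^rc_r^2=6h\geq\frac{6L}{\nu},\qquad 0\leq r\leq\ell.
\end{align}
We denote total variation distance by $\mathrm{TV}$, and define
$$\Delta(\mb{x},\mb{y})\triangleq\phi(\mb{x})-\phi(\mb{y})-\langle\nabla\phi(\mb{y}),\mb{x}-\mb{y}\rangle\geq0.$$
We use three standard facts. The first is the co-coercivity inequality~\cite[Theorem 2.1.5]{Nesterov}, averaged over the components.
\begin{lem}\label{coco}
For a uniform index $s$ and all $\mb{x},\mb{y}\in\mbb{R}^p$, $\E_s\|\nabla\phi_s(\mb{x})-\nabla\phi_s(\mb{y})\|^2\leq2L\Delta(\mb{x},\mb{y})$.
\end{lem}
The second describes the Moreau envelope $f_\lambda(\mb{v})\triangleq\min_{\mb{x}}\{f(\mb{x})+\frac\lambda2\|\mb{x}-\mb{v}\|^2\}$.
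\begin{lem}\label{moreau}
The function $f_\lambda$ is $\lambda$-smooth and $\lambda\alpha^2$-strongly-convex. It has minimizer $\mb{x}^*$ and minimum $f(\mb{x}^*)$, and $P(\mb{v})=\mb{v}-\nabla f_\lambda(\mb{v})/\lambda$.
\end{lem}
The third follows from Pinsker's inequality and from coupling two chains maximally at each step.
\begin{lem}\label{tv}
(a) For $\omega>0$, $\mathrm{TV}(\mc{N}(\mb{x},\omega^2I_p),\mc{N}(\mb{y},\omega^2I_p))\leq\|\mb{x}-\mb{y}\|/(2\omega)$.
(b) Let $(X^k)$ and $(Y^k)$ be Markov chains with the same initial state and with kernels $\mc{P}$ and $\mc{P}'$. The laws of $X^J$ and $Y^J$ are at total variation distance at most $\sum_{k<J}\E\,\mathrm{TV}(\mc{P}(X^k,\cdot),\mc{P}'(X^k,\cdot))$.
\end{lem}

\subsection{Auxiliary Results}
We first show that the schedule turns a single shuffle into exact sampling with replacement.
\begin{lem}\label{iid}
Let $\mb{s}$ be the list of indices $s$ of the functions $F_s$ that serve the draws. The entries of $\mb{s}$ are independent and uniform on $\{1,\dots,N\}$.
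\end{lem}
\begin{proof}
Map each label that occurs to the position reserved for its first occurrence. This map is injective. Extend it, by a rule that depends only on the labels, to a bijection $\psi$ from $\{1,\dots,N\}$ to the positions. Given the labels, $\pi\circ\psi$ is a uniform permutation, so it is independent of the labels. The list $\mb{s}$ is obtained by applying this permutation to independent uniform labels.
\end{proof}

Next, we show that an epoch takes no longer, in order, than one pass over the local data.
\begin{lem}\label{cost}
With probability at least $1-\delta/3$ over the labels, every epoch can be executed in $\mc{O}(m/K)$ rounds.
\end{lem}
\begin{proof}
Call a draw \emph{repeated} if its label occurs earlier in the list. Fix a node $i$ and a batch of level $r$, and let $X$ count the repeated draws of this batch that node $i$ serves. At most $m$ labels are attached to node $i$. Given the earlier labels, each draw therefore contributes to $X$ with probability at most $m/N=1/n$. Since $2^r\leq n$,
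$$\E e^X\leq\left(1+\frac{e-1}{n}\right)^{\tau4^r}\leq e^{2\tau2^r},\qquad\mbox{so}\qquad\mbb{P}\left(X>2\tau2^r+\Lambda\right)\leq e^{-\Lambda}.$$
There are at most $N$ batches, and $nNe^{-\Lambda}\leq\delta/3$. Thus, with the stated probability, no node serves more than $3\tau2^r+\Lambda$ draws of any batch of level $r$, for any $r$.

To evaluate such a batch, the leader sends $\mb{a}_r$ and $\mb{a}_{r+1}$ down the subtree on the nodes $1,\dots,2^r$. These nodes compute two gradients per draw, and the results are added on the way back. The batches of one epoch take at most
$$\sum_{r<\ell}2^{\ell-r}\left(2\cdot2^r+1+\frac{6\tau2^r+2\Lambda}{K}\right)$$
rounds. This sum is empty if $\ell=0$. Otherwise it is $\mc{O}(\Lambda2^\ell+\ell T/K)=\mc{O}(m/K)$, because $2^\ell\leq m/(K\Lambda^2)$ and $T\leq m/\Lambda^2$. The single draws take $2^\ell\lceil2\tau/K\rceil=\mc{O}(m/K)$ rounds. The full gradient takes at most $2D+\lceil m/K\rceil=\mc{O}(m/K)$ rounds.
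\end{proof}

We now analyze one epoch. Fix its input $(\mb{v},\mb{x}^0,\mb{z}^0)$ and let its draws be independent and uniform. Write $\xh\triangleq P(\mb{v})$ and $\mb{e}^t\triangleq\mb{g}^t-\nabla\phi(\mb{y}^t)$, and define
\begin{align*}
\Phi(\mb{x},\mb{z})&\triangleq\Delta(\mb{x},\xh)+\frac\nu2\|\mb{z}-\xh\|^2,\\
U^t&\triangleq\frac{\nu H}{4}\|\mb{z}^t-\mb{z}^{t-1}\|^2+\sum_{r=0}^\ell c_r\left(\Delta(\mb{a}_r^t,\mb{y}^t)+\frac\nu2\|\mb{z}^t-\mb{b}_r^t\|^2\right).
\end{align*}
The energy $\Phi$ is convex and non-negative. The following lemma shows that each step dissipates the amount $U^t$, which contains two terms for every time scale.
\begin{lem}\label{step}
For $1\leq t\leq T$,
\begin{align*}
(1+C)\Phi(\mb{x}^t,\mb{z}^t)\leq\sum_{r=0}^\ell c_r\Phi(\mb{a}_r^t,\mb{b}_r^t)+\frac{\nu H}{2}\left(\|\mb{z}^{t-1}-\xh\|^2-\|\mb{z}^t-\xh\|^2\right)-\langle\mb{e}^t,\mb{z}^t-\xh\rangle-U^t.
\end{align*}
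\end{lem}
\begin{proof}
The function $A(\mb{x})\triangleq\Delta(\mb{x},\xh)-\Delta(\mb{x},\mb{y}^t)$ is affine with gradient $\nabla\phi(\mb{y}^t)-\nabla\phi(\xh)$, and $A(\xh)\leq0$. By the definition of $\mb{x}^t$,
$$(1+C)A(\mb{x}^t)=A(\mb{z}^t)+\sum_rc_rA(\mb{a}_r^t)\leq\langle\nabla\phi(\mb{y}^t)-\nabla\phi(\xh),\mb{z}^t-\xh\rangle+\sum_rc_rA(\mb{a}_r^t).$$
Since $\mb{x}^t-\mb{y}^t=(\mb{z}^t-\mb{z}^{t-1})/(1+C)$, smoothness and~\eqref{key} give
$$(1+C)\Delta(\mb{x}^t,\mb{y}^t)\leq\frac{L}{2c_0}\|\mb{z}^t-\mb{z}^{t-1}\|^2\leq\frac{\nu H}{4}\|\mb{z}^t-\mb{z}^{t-1}\|^2.$$
Adding these two inequalities yields
\begin{align}\label{s1}
(1+C)\Delta(\mb{x}^t,\xh)\leq{}&\langle\nabla\phi(\mb{y}^t)-\nabla\phi(\xh),\mb{z}^t-\xh\rangle+\frac{\nu H}{4}\|\mb{z}^t-\mb{z}^{t-1}\|^2\nonumber\\
&+\sum_rc_r\left(\Delta(\mb{a}_r^t,\xh)-\Delta(\mb{a}_r^t,\mb{y}^t)\right).
\end{align}
The optimality condition for $\xh$ is $\lambda\mb{v}=\nabla\phi(\xh)+\nu\xh$. Substituting it in the update of $\mb{z}^t$ gives
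$$\nabla\phi(\mb{y}^t)-\nabla\phi(\xh)=-\mb{e}^t-\nu(\mb{z}^t-\xh)-\nu H(\mb{z}^t-\mb{z}^{t-1})-\nu\sum_rc_r(\mb{z}^t-\mb{b}_r^t).$$
Consequently,
\begin{align}\label{s2}
\langle\nabla\phi(\mb{y}^t)-\nabla\phi(\xh),\mb{z}^t-\xh\rangle={}&-\langle\mb{e}^t,\mb{z}^t-\xh\rangle-\nu\|\mb{z}^t-\xh\|^2\nonumber\\
&+\frac{\nu H}{2}\left(\|\mb{z}^{t-1}-\xh\|^2-\|\mb{z}^t-\xh\|^2-\|\mb{z}^t-\mb{z}^{t-1}\|^2\right)\nonumber\\
&+\frac\nu2\sum_rc_r\left(\|\mb{b}_r^t-\xh\|^2-\|\mb{z}^t-\xh\|^2-\|\mb{z}^t-\mb{b}_r^t\|^2\right).
\end{align}
Insert~\eqref{s2} in~\eqref{s1}, add $\frac{\nu(1+C)}{2}\|\mb{z}^t-\xh\|^2$ to both sides, and drop the remaining term $-\frac\nu2\|\mb{z}^t-\xh\|^2$.
\end{proof}

A batch is held for a whole block, so $\mb{g}^t$ is not unbiased given the past. However, the error of level $r$ is uncorrelated with $\mb{b}_r^t$, and $U^t$ controls the distance from $\mb{z}^t$ to $\mb{b}_r^t$. This is enough to absorb the error.
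\begin{lem}\label{noise}
For $1\leq t\leq T$, $-\E\langle\mb{e}^t,\mb{z}^t-\xh\rangle\leq\E U^t$.
\end{lem}
\begin{proof}
Let $s$ be the single draw of step $t$. Because $\mb{a}_\ell^t=\mb{x}^0$, we have $\mb{e}^t=\bds\xi+\sum_{r<\ell}\bds\xi_r$, where
\begin{align*}
\bds\xi&\triangleq\nabla\phi_s(\mb{y}^t)-\nabla\phi_s(\mb{a}_0^t)-\left(\nabla\phi(\mb{y}^t)-\nabla\phi(\mb{a}_0^t)\right),&
\bds\xi_r&\triangleq\mb{d}_r^t-\left(\nabla\phi(\mb{a}_r^t)-\nabla\phi(\mb{a}_{r+1}^t)\right).
\end{align*}
Write $\Delta_r\triangleq\E\Delta(\mb{a}_r^t,\mb{y}^t)$. The draw $s$ is independent of $(\mb{y}^t,\mb{a}_0^t,\mb{z}^{t-1})$. Hence $\E\langle\bds\xi,\mb{z}^{t-1}-\xh\rangle=0$, and Lemma~\ref{coco} gives $\E\|\bds\xi\|^2\leq2L\Delta_0$.

The points $\mb{a}_r^t,\mb{a}_{r+1}^t,\mb{b}_r^t$ are determined before the current block of level $r$ starts, so they are independent of its batch. Hence $\E\langle\bds\xi_r,\mb{b}_r^t-\xh\rangle=0$ and
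$$\E\|\bds\xi_r\|^2\leq\frac{1}{\tau4^r}\,\E\left[\E_{s'}\|\nabla\phi_{s'}(\mb{a}_r^t)-\nabla\phi_{s'}(\mb{a}_{r+1}^t)\|^2\right]\leq\frac{4L}{\tau4^r}(\Delta_r+\Delta_{r+1}).$$
Here $s'$ is an independent uniform index. In the last step we added and subtracted $\nabla\phi_{s'}(\mb{y}^t)$ and used Lemma~\ref{coco}, which holds for every realization of the three points.

By these orthogonality relations and Young's inequality,
\begin{align*}
-\E\langle\mb{e}^t,\mb{z}^t-\xh\rangle&=-\E\langle\bds\xi,\mb{z}^t-\mb{z}^{t-1}\rangle-\sum_{r<\ell}\E\langle\bds\xi_r,\mb{z}^t-\mb{b}_r^t\rangle\\
&\leq\frac{\nu H}{4}\E\|\mb{z}^t-\mb{z}^{t-1}\|^2+\sum_{r<\ell}\frac{\nu c_r}{2}\E\|\mb{z}^t-\mb{b}_r^t\|^2+\frac{\E\|\bds\xi\|^2}{\nu H}+\sum_{r<\ell}\frac{\E\|\bds\xi_r\|^2}{2\nu c_r}.
\end{align*}
By~\eqref{key} and $c_r=2c_{r+1}$, the last two terms add up to at most
\begin{equation*}
\frac{c_0}{3}\Delta_0+\sum_{r<\ell}\frac{c_r}{3}(\Delta_r+\Delta_{r+1})\leq\sum_{r=0}^\ell c_r\Delta_r.\qedhere
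\end{equation*}
\end{proof}

Summing over an epoch now gives a contraction. Let $Z(\mb{v};\mb{s})$ be the point $\mb{z}$ obtained after $\Lambda$ epochs that start from $(\mb{v},\mb{v})$ and use the list $\mb{s}$.
\begin{lem}\label{inner}
The output $(\mb{x}^+,\mb{z}^+)$ of an epoch satisfies $\E\Phi(\mb{x}^+,\mb{z}^+)\leq\frac12\Phi(\mb{x}^0,\mb{z}^0)$. Moreover, for every fixed $\mb{v}$,
$$\E_{\mb{s}}\|Z(\mb{v};\mb{s})-P(\mb{v})\|\leq2^{-\Lambda/2}\sqrt{2Q}\,\frac{\|\nabla f(\mb{v})\|}{\mu}.$$
\end{lem}
\begin{proof}
Write $\Phi^t\triangleq\Phi(\mb{x}^t,\mb{z}^t)$ and fix a level $r$. On the first block of this level, $\Phi(\mb{a}_r^t,\mb{b}_r^t)=\Phi^0$. On any later block, convexity bounds it by the average of $\Phi^t$ over the previous block. Since $c_r\tau2^r=H$ and $\Phi\geq0$,
$$c_r\sum_{t=1}^T\Phi(\mb{a}_r^t,\mb{b}_r^t)\leq H\Phi^0+c_r\sum_{t=1}^T\Phi^t.$$
Sum Lemma~\ref{step} over $t$, and apply Lemma~\ref{noise} and this bound. The terms $C\sum_t\E\Phi^t$ cancel, leaving
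$$\sum_{t=1}^T\E\Phi^t\leq(\ell+1)H\Phi^0+\frac{\nu H}{2}\|\mb{z}^0-\xh\|^2\leq(\ell+2)H\Phi^0=\frac T2\Phi^0.$$
The first claim follows by convexity. By Lemma~\ref{iid}, the $\Lambda$ epochs use independent draws. Therefore
$$\frac\nu2\E\|Z(\mb{v};\mb{s})-\xh\|^2\leq2^{-\Lambda}\Phi(\mb{v},\mb{v})\leq2^{-\Lambda}\frac{L+\nu}{2}\|\mb{v}-\xh\|^2.$$
The proximal objective is $\nu$-strongly-convex and has gradient $\nabla f(\mb{v})$ at $\mb{v}$, so $\|\mb{v}-\xh\|\leq\|\nabla f(\mb{v})\|/\nu$. The second claim follows from $\nu\geq\mu$.
\end{proof}

Lemma~\ref{inner} cannot be applied directly at $\mb{v}^k$, because $\mb{v}^k$ depends on $\mb{s}$. We therefore compare Algorithm~\ref{outer} with an \emph{ideal run}, in which $Z(\mb{v}^k;\mb{s})$ is replaced by $P(\mb{v}^k)$ and the Gaussian perturbation is kept. The ideal run does not involve $\mb{s}$, and it converges at the accelerated rate.
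\begin{lem}\label{ideal}
The output of the ideal run is $\epsilon$-accurate with probability at least $1-\delta/3$.
\end{lem}
\begin{proof}
Let $V(\mb{u},\mb{w})\triangleq f_\lambda(\mb{u})-f(\mb{x}^*)+\frac{\lambda\alpha^2}{2}\|\mb{w}-\mb{x}^*\|^2$. Consider one iteration from $(\mb{u},\mb{w})$, at first without the perturbation. Put $\mb{g}\triangleq\nabla f_\lambda(\mb{v})$ and $\mb{w}'\triangleq(1-\alpha)\mb{w}+\alpha\mb{v}$. Then
$$\alpha\mb{w}'=\mb{v}-(1-\alpha)\mb{u},\qquad\mb{u}^+=\mb{v}-\frac{\mb{g}}{\lambda},\qquad\mb{w}^+=\mb{w}'-\frac{\mb{g}}{\lambda\alpha}.$$
By Lemma~\ref{moreau} and by expanding the square,
\begin{align*}
f_\lambda(\mb{u}^+)&\leq(1-\alpha)f_\lambda(\mb{u})+\alpha f(\mb{x}^*)+\alpha\langle\mb{g},\mb{w}'-\mb{x}^*\rangle-\frac{\lambda\alpha^3}{2}\|\mb{v}-\mb{x}^*\|^2-\frac{\|\mb{g}\|^2}{2\lambda},\\
\frac{\lambda\alpha^2}{2}\|\mb{w}^+-\mb{x}^*\|^2&=\frac{\lambda\alpha^2}{2}\|\mb{w}'-\mb{x}^*\|^2-\alpha\langle\mb{g},\mb{w}'-\mb{x}^*\rangle+\frac{\|\mb{g}\|^2}{2\lambda}.
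\end{align*}
Adding these and using convexity of $\|\cdot-\mb{x}^*\|^2$ at $\mb{w}'$ gives $V(\mb{u}^+,\mb{w}^+)\leq(1-\alpha)V(\mb{u},\mb{w})$.

The perturbation adds a zero-mean vector $\bds\eta$ to $\mb{u}^+$ and adds $\bds\eta/\alpha$ to $\mb{w}^+$. By smoothness, it raises the expectation of $V$ by at most
$$\lambda\E\|\bds\eta\|^2=\frac{\lambda\|\nabla f(\mb{v})\|^2}{4\kappa^2L^2}\leq\frac{\lambda}{4\kappa^2}\max\left\{\|\mb{u}-\mb{x}^*\|^2,\|\mb{w}-\mb{x}^*\|^2\right\}\leq\frac{V(\mb{u},\mb{w})}{2\kappa}\leq\frac\alpha2V(\mb{u},\mb{w}).$$
Hence $\E V$ contracts by the factor $1-\alpha/2$ in each iteration. Since $V(\mb{u}^0,\mb{w}^0)\leq\lambda\|\mb{u}^0-\mb{x}^*\|^2$,
$$\E\|\mb{u}^J-\mb{x}^*\|^2\leq2\kappa e^{-\alpha J/2}\|\mb{u}^0-\mb{x}^*\|^2\leq\frac{\epsilon\delta}{3}\|\mb{u}^0-\mb{x}^*\|^2.$$
Markov's inequality completes the proof.
\end{proof}

Finally, as in~\cite{Reuse}, the perturbation hides the dependence of the actual run on the reused samples.
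\begin{lem}\label{reuse}
The laws of $\mb{u}^J$ in the actual and ideal runs are at total variation distance at most $J\kappa\sqrt{2pQ^3}\,2^{-\Lambda/2}$.
\end{lem}
\begin{proof}
Given $\mb{s}$, both runs are Markov chains with state $(\mb{u},\mb{w})$. Fix a state, and let $\mb{v}=(\mb{u}+\alpha\mb{w})/(1+\alpha)$. If $\nabla f(\mb{v})=\mb{0}$, the two transitions coincide by Lemma~\ref{inner}. Otherwise, by Lemma~\ref{tv}(a), they are at distance at most
$$\kappa L\sqrt p\,\frac{\|Z(\mb{v};\mb{s})-P(\mb{v})\|}{\|\nabla f(\mb{v})\|}.$$
By Lemma~\ref{inner}, the mean of this quantity over $\mb{s}$ is at most $\kappa\sqrt{2pQ^3}\,2^{-\Lambda/2}$. Apply Lemma~\ref{tv}(b) with $(X^k)$ the ideal run, and average over $\mb{s}$. The law of $X^k$ does not depend on $\mb{s}$, so the two expectations can be exchanged.
\end{proof}

\subsection{Main Results}
We now combine the lemmas into the network-independent rate.
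\begin{theorem}\label{upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $m\geq KD$, and let $\epsilon,\delta\in(0,\frac14]$. With probability at least $1-\delta$ over the shuffle and its own randomness, \MS\ gives every node an $\epsilon$-accurate point within
$$\mc{O}\left(\Lambda^5\left(\frac{m+\sqrt{mQ/n}}{K}+\sqrt{\frac QK}\right)\log\frac1\epsilon\right)$$
rounds, where $\Lambda=\mc{O}(\log(NpQ\delta^{-1}\log\epsilon^{-1}))$ and the implied constants are universal.
\end{theorem}
\begin{proof}
If $m<\Lambda^2$, Nesterov's method~\cite{Nesterov} uses $\mc{O}(\sqrt Q\log(2Q/\epsilon))$ exact gradients. Each costs $\mc{O}(m/K)=\mc{O}(\Lambda^2/K)$ rounds, and the claim follows.

Let $m\geq\Lambda^2$. The definitions give $\tau2^\ell\geq m/(2\Lambda^2)$ and $2^\ell\geq\min\{n,m/K\}/(2\Lambda^2)$. With $\ell+2\leq\Lambda$, we obtain
$$h\geq\frac{\min\{N,\ m^2/K\}}{96\Lambda^6}.$$
Since $\kappa=1+Q/h$, it follows that $\kappa\leq97\Lambda^6Q$ and
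\begin{align}\label{kap}
\frac mK\sqrt\kappa\leq\frac mK\left(1+10\Lambda^3\left(\sqrt{\frac QN}+\frac{\sqrt{QK}}{m}\right)\right)\leq10\Lambda^3R_\star.
\end{align}
Also, $J=\mc{O}(\sqrt\kappa\,\Lambda\log\frac1\epsilon)$. The bound in Lemma~\ref{reuse} is thus at most $2^{-\Lambda/2}$ times a fixed polynomial in $\Lambda$, $p$, $Q$ and $\log\frac1\epsilon$. It is at most $\delta/3$ when $C_0$ is large enough. By Lemma~\ref{ideal}, the actual output is then $\epsilon$-accurate with probability at least $1-2\delta/3$.

By Lemma~\ref{cost}, outside an event of probability $\delta/3$, the $J\Lambda$ epochs and the final broadcast take $\mc{O}(J\Lambda m/K)$ rounds. The gradient $\nabla f(\mb{v}^k)$ is available from the first epoch of iteration $k$. By~\eqref{kap}, the total is $\mc{O}(\Lambda^5R_\star\log\frac1\epsilon)$.
\end{proof}

The setting of~\cite{GTSAGA} allows directed links and local datasets of arbitrary content and unequal size. The same rate holds there if every node also stores a random sample of the data.
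\begin{theorem}\label{directed}
Let $\mc{G}$ be a known, strongly connected directed graph with diameter $D$. Let node $i$ hold $m_i\leq m$ arbitrary components that satisfy Assumption~\ref{a1} with known $\mu$ and $L$, and let $f=\frac1n\sum_i\frac1{m_i}\sum_jf_{i,j}$. Suppose that every node also stores $m$ extra components, each drawn independently by choosing a uniform node and then a uniform component of that node. If $m\geq KD$, a variant of \MS\ satisfies the conclusion of Theorem~\ref{upper}, with $N=nm$ and with the extra components in place of the shuffle.
\end{theorem}
\begin{proof}
We let the leader move. For any node $i$ and any $v\leq n$, there are a node $i'$ and a set $\mc{W}$ of $v$ nodes such that every node of $\mc{W}$ is within $v$ hops from $i$ and within $v$ hops to $i'$. Indeed, if some node is at distance at least $v$ from $i$, take the first $v$ nodes of a shortest path to it, and let $i'$ be the last of them. Otherwise take $i'=i$, and let $\mc{W}$ consist of the $v$ nodes with the smallest distance to $i$.

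For a batch of level $r$, apply this with $v=2^r$ and with $i$ the current leader. Each node of $\mc{W}$ serves $\tau2^r$ draws, and the results are added along shortest paths to $i'$. The leader's state consists of $\mc{O}(\ell+1)$ vectors, and it is forwarded to $i'$ in $\mc{O}(2^r+\ell)$ rounds. Single draws are served by the current leader. As in Lemma~\ref{cost}, an epoch takes $\mc{O}(m/K)$ rounds.

The leader returns to node $1$ before each outer iteration, so all iterations follow the same deterministic schedule. A node serves at most $\Lambda(\ell+1)T\leq m$ draws of this schedule, and we give each of them its own extra component. The draws are then independent and identically distributed, with mean function $f$. Lemma~\ref{coco} and Lemmas~\ref{step}--\ref{reuse} use no other property of the sampling, so the proof of Theorem~\ref{upper} applies.
\end{proof}

\section{\MS: Near-Optimality}\label{lb}
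\subsection{Preliminaries}
We return to Assumptions~\ref{a1}--\ref{a3} and allow a wider class of algorithms. In each round, a node makes up to $K$ adaptive queries to its own components at arbitrary points, and receives values and gradients. Messages and local computation are unlimited, and randomness may be shared. We call an $R$-round algorithm \emph{successful} if, for every dataset and for $\mb{u}^0=\mb{0}$, all nodes output $\frac1{64}$-accurate points with probability at least $\frac34$. Throughout this section,
$$K\leq m,\qquad\Lambda_0\triangleq\log(4NQ),\qquad p\geq Q^2\Lambda_0.$$

The hard dataset is a chain whose links are scattered at random over the components. Random assignments of links were used in~\cite{DSVRG,AS}. Thresholds that hide undiscovered directions were used in~\cite{WS}, and our count of the progress per round follows~\cite{WBSS}.

Let $q_0\triangleq\min\{1,24\Lambda_0/N\}$. Fix $q\in[q_0,1]$, set $k\triangleq\lfloor\sqrt{q(Q-1)}/16\rfloor$, and suppose that $k\geq1$. Choose $k$ disjoint groups of $d\triangleq\lfloor p/k\rfloor$ coordinates. For $1\leq r\leq k$, let $\bds\theta_r$ have independent uniform entries $\pm d^{-1/2}$ in group $r$ and zeros elsewhere. Write $\theta_r(\mb{x})\triangleq\langle\bds\theta_r,\mb{x}\rangle$ and $\theta_0(\mb{x})\triangleq1$. \emph{Link} $r$ is the constraint
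$$\theta_{r-1}(\mb{x})-\theta_r(\mb{x})\leq\frac{1}{4k}.$$
If $s$ and $r$ have the same parity, component $s$ \emph{holds} link $r$ with probability $q$, independently of everything else. Otherwise it does not hold link $r$. Let $\mc{C}_s$ be the set of points of norm at most $\sqrt k$ that satisfy all links held by $s$, and define
$$F_s(\mb{x})\triangleq\frac\mu2\|\mb{x}\|^2+\frac{L-\mu}{2}\,\mathrm{dist}(\mb{x},\mc{C}_s)^2.$$
Each $\mc{C}_s$ is closed and convex and contains $\sum_r\bds\theta_r$, so Assumption~\ref{a1} holds. The value and gradient of $F_s$ at $\mb{x}$ are determined by $\mb{x}$ and its projection onto $\mc{C}_s$.

\subsection{Auxiliary Results}
A simpler dataset accounts for the terms that do not involve $Q$.
\begin{lem}\label{needle}
Every successful algorithm has $R>m/(4K)$ and $R\geq D/2$.
\end{lem}
\begin{proof}
Let $\mb{e}$ be a unit vector and $\chi$ a uniform sign. Take $F_N(\mb{x})=\frac\mu2\|\mb{x}-N\chi\mb{e}\|^2$, and $F_s(\mb{x})=\frac\mu2\|\mb{x}\|^2$ for $s<N$. Then $\mb{x}^*=\chi\mb{e}$, and no point is $\frac1{64}$-accurate for both signs.

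Consider the run in which all components equal $\frac\mu2\|\mb{x}\|^2$. If $KR\leq m/4$, it queries the uniformly random position of $F_N$ with probability at most $\frac14$. When it does not, the actual run coincides with it for both signs. The success probability is then at most $\frac58$.

If $R<D/2$, take two nodes at distance $D$. One of them is more than $R$ hops from the owner of $F_N$, so its output does not depend on $\chi$. The success probability is then at most $\frac12$.
\end{proof}

We turn to the chain. Its minimizer has a large coordinate along every $\bds\theta_r$.
\begin{lem}\label{minimizer}
With probability at least $\frac{15}{16}$, we have $\|\mb{x}^*\|^2\leq k$ and $\theta_r(\mb{x}^*)\geq\frac12$ for all $r\leq k$.
\end{lem}
\begin{proof}
At least $N/3$ components have each parity. If $q=1$, every link therefore has at least $qN/6$ holders. If $q<1$, then $qN\geq24\Lambda_0$, and by the Chernoff bound the same is true except with probability $ke^{-qN/24}\leq\frac1{16}$. Assume that this event occurs.

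We have $f(\mb{x}^*)\leq f(\sum_r\bds\theta_r)=\mu k/2$, so $\|\mb{x}^*\|^2\leq k$. Let $v_r\geq0$ be the amount by which $\mb{x}^*$ violates link $r$. The links held by one component have mutually orthogonal normals of squared length at most $2$. Hence $\mathrm{dist}(\mb{x}^*,\mc{C}_s)^2\geq\frac12\sum v_r^2$, where the sum is over the links held by $s$. Averaging over $s$ gives
$$\frac{L-\mu}{2}\cdot\frac{q}{12}\sum_{r=1}^kv_r^2\leq\frac{\mu k}{2},\qquad\mbox{so}\qquad\sum_{r=1}^kv_r\leq k\sqrt{\frac{12}{q(Q-1)}}\leq\frac14.$$
Adding the first $r$ links yields $\theta_r(\mb{x}^*)\geq1-\frac14-\frac14$.
\end{proof}

We may assume that all nodes learn all queries and answers at the end of each round, since this only helps the algorithm. We condition on the shuffle and on the algorithm's randomness, and define a \emph{truncated run} as follows.
\begin{itemize}
\item Every node has a counter, which is initially $0$.
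\item When a node with counter $\gamma$ queries component $s$, the answer is computed with all links beyond $\gamma+1$ removed from $\mc{C}_s$. If $s$ holds link $\gamma+1$, the counter increases by one.
\item At the end of a round, all counters are raised to their maximum.
\end{itemize}
Let $\Gamma$ be the final value of the counters, and let $\widetilde{\mb{x}}$ be the output of node $1$ in the truncated run. The next lemma shows that the truncation is rarely noticed.
\begin{lem}\label{hidden}
Let $R\leq R_\star$. With probability at least $\frac{15}{16}$, the following both hold: (a) the actual and truncated runs coincide; (b) if $\|\widetilde{\mb{x}}\|\leq2\sqrt k$, then $|\theta_r(\widetilde{\mb{x}})|\leq\frac14$ for all $r>\Gamma$.
\end{lem}
\begin{proof}
Fix $r$ and compare two truncated runs that differ only in $\bds\theta_r$. At every moment, each node either has counter at least $r$ in both runs, or has the same counter and the same information in both. This follows by induction over the queries and rounds. An answer that leaves the counter below $r$ does not involve $\bds\theta_r$, and the exchange at the end of a round raises all counters together.

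Fix a query by its node, its round, and its order within the round. Let $\mb{y}$ be the projection computed for it in the truncated run, and let $\gamma'$ be the counter just after it. By the previous paragraph, $\mb{y}\,\mb{1}\{\gamma'<r\}$ is independent of $\bds\theta_r$. Since $\|\mb{y}\|^2\leq k$, Hoeffding's inequality gives
$$\mbb{P}\left(\gamma'<r,\ |\theta_r(\mb{y})|>\frac1{8k}\right)\leq2\exp\left(-\frac{d}{128k^3}\right)\leq2e^{-256\Lambda_0}.$$
The last step uses $d\geq p/(2k)$, $k\leq\sqrt Q/16$ and $p\geq Q^2\Lambda_0$. The same bound holds for the event that $\Gamma<r$, $\|\widetilde{\mb{x}}\|\leq2\sqrt k$ and $|\theta_r(\widetilde{\mb{x}})|>\frac14$. There are at most $nKR_\star\leq3N\sqrt Q$ queries. By a union bound, with probability at least $\frac{15}{16}$ none of these events occurs for any $r$. This gives (b).

For (a), consider a query to component $s$ made with counter $\gamma$, and a removed link $r$ that $s$ holds. If $\gamma'=\gamma$, then $r\geq\gamma'+2$. If $\gamma'=\gamma+1$, then $s$ holds link $\gamma'$, and parity again forces $r\geq\gamma'+2$. In both cases $|\theta_{r-1}(\mb{y})|$ and $|\theta_r(\mb{y})|$ are at most $\frac1{8k}$, so $\mb{y}$ satisfies link $r$. Thus $\mb{y}\in\mc{C}_s$, and $\mb{y}$ is also the projection onto $\mc{C}_s$. Every truncated answer is therefore the true answer.
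\end{proof}

It remains to bound the speed of the counters.
\begin{lem}\label{progress}
$\E\Gamma\leq\rho R$, where $\rho\triangleq\min\{nKq,\ 2Kq+\log n\}$.
\end{lem}
\begin{proof}
Condition also on the vectors $\bds\theta_r$, and process the queries of each round node by node. When a node with counter $\gamma$ queries component $s$, reveal which of the links $1,\dots,\gamma+1$ it holds. Only this node can query $s$, and counters never decrease. So if the status of link $\gamma+1$ in $s$ was revealed earlier, then $s$ does not hold it. Hence every query raises the counter with conditional probability at most $q$.

Let $X_i$ be the number of increases caused by the queries of node $i$ in a given round. Then $\E X_i\leq Kq$ and $\E e^{X_i}\leq(1+(e-1)q)^K\leq e^{2Kq}$. The common counter grows by $\max_iX_i$ in that round. The mean of this maximum is at most $\sum_i\E X_i\leq nKq$. By Jensen's inequality, it is also at most $\log\sum_i\E e^{X_i}\leq2Kq+\log n$.
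\end{proof}

\subsection{Main Results}
Two choices of $q$ give the two terms of $R_\star$ that involve $Q$.
\begin{theorem}\label{lower}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $K\leq m$ and $p\geq Q^2\log(4NQ)$. On every connected graph, every successful algorithm uses
$$R=\Omega\left(D+\frac{1}{\log(4NQ)}\left(\frac{m+\sqrt{mQ/n}}{K}+\sqrt{\frac QK}\right)\right)$$
rounds, where the implied constant is universal.
\end{theorem}
\begin{proof}
Lemma~\ref{needle} gives the terms $D$ and $m/K$. For the other terms we may assume $R\leq R_\star$.

We claim that $k\leq16\rho R$ for every $q\in[q_0,1]$. Suppose not, so that in particular $k\geq1$. By Lemma~\ref{progress} and Markov's inequality, $\Gamma\leq k/2$ with probability at least $\frac78$. With probability at least $\frac34$, the conclusions of Lemmas~\ref{minimizer} and~\ref{hidden} hold as well, and node $1$ outputs $\widetilde{\mb{x}}$. If $\|\widetilde{\mb{x}}\|>2\sqrt k$, then $\|\widetilde{\mb{x}}-\mb{x}^*\|>\|\mb{x}^*\|$. Otherwise, $\theta_r(\mb{x}^*)-\theta_r(\widetilde{\mb{x}})\geq\frac14$ for all $r>k/2$, so
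$$\|\widetilde{\mb{x}}-\mb{x}^*\|^2\geq\frac{k}{32}>\frac{\|\mb{x}^*\|^2}{64}.$$
The algorithm thus fails with probability at least $\frac34$ on the random dataset, and hence on some fixed dataset. This contradiction proves the claim. By the definition of $k$, it follows that
\begin{align}\label{master}
\sqrt{qQ}\leq16(k+2)\leq256\rho R+32,\qquad q\in[q_0,1].
\end{align}

First take $q=q_0$. Then $q\geq1/N$ and $\rho\leq nKq\leq24\Lambda_0K/m$. Since $KR/m>\frac14$, inequality~\eqref{master} gives $\sqrt{Q/N}=\mc{O}(\Lambda_0KR/m)$. Equivalently, $\sqrt{mQ/n}/K=\mc{O}(\Lambda_0R)$.

Next take $q=\max\{q_0,1/K\}$. Since $K\leq N$, we have $Kq\leq24\Lambda_0$ and $\rho\leq49\Lambda_0$. Since $R\geq1$, inequality~\eqref{master} gives $\sqrt{Q/K}=\mc{O}(\Lambda_0R)$.
\end{proof}

Theorem~\ref{upper}, with $\epsilon=\frac1{64}$ and $\delta=\frac14$, matches this bound.
\begin{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $m\geq KD$ and $p\geq Q^2\log(4NQ)$. The least number of rounds of a successful algorithm on $\mc{G}$ equals $R_\star$ in~\eqref{Rstar}, up to a factor polylogarithmic in $NpQ$. Up to such a factor, it is the same on $\mc{G}$ as on the complete graph with $n$ nodes.
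\end{cor}

\end{document}
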